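# SHARING ONE QUADRATIC CONTRAST ACROSS MANY CHANGE POINTS: OPTIMAL SPACING AND ITS COMPUTATIONAL PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Locating a dense interaction change of size $\kappa$ in dimension $d$ requires segments of length about $d/\kappa^2$. We show that related changes can share this cost, even when none is detectable alone. Suppose a low-rank direction changes at least $R$ times, at unknown locations at least $\Delta$ apart, in a record of length $N\Delta$. For bounded densities with an unknown baseline, all changes can be recovered if and only if $\Delta\kappa^2\gtrsim\log N+d/R$, and they are then located at the scalar rate. The saving has a computational price. With $m=d/(\Delta\kappa^2)$, our procedure takes time exponential in $\min\{m,Nm^2/R^2\}$, up to logarithms in the exponent. It runs in polynomial time when, in addition, $\Delta\kappa^2\gtrsim d\min\{1,\sqrt{N\log d}/R\}$. We prove that statistics built from fewer segments at a time than this exponent cannot separate the changes from noise. Under the hypergraphic planted clique conjecture, the polynomial-time condition cannot be improved by any power of $d$.

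## 1 INTRODUCTION

Systems that change once often change again in the same way. Two groups of sensors may couple and decouple repeatedly, with each episode lasting far fewer observations than there are sensors. No episode then reveals which interactions moved. The pooled covariance need not reveal them either, because the baseline is unknown and episodes of opposite sign cancel.

Anonymous (2027) locates low-rank interaction changes by learning a quadratic contrast and evaluating it on separate observations. The final error is dimension-free. Each contrast, however, is learned in the window around its own change, so every segment must satisfy $\Delta\kappa^2\gtrsim d\log n$. This is so even in that paper's multiple-change experiment, where all jumps have the same direction.

We ask how short the segments can be when one contrast serves many changes. If the change locations were known, the contrast could be estimated by pooling. If the contrast were known, the locations could be found by a scalar scan. We determine what is possible when both are unknown.

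| Setting | Required order of $\Delta\kappa^2$ |
|---|---|
| Known contrast | $\log N$ |
| Unrelated changes | $\log N+d$ |
| $R$ recurrences | $\log N+d/R$ |
| $R$ recurrences, polynomial time | $\log N+d\min\{1,\sqrt N/R\}$ |

The first three rows hold up to constants. The last is attained up to a factor $\sqrt{\log d}$, and its necessity is conditional and up to $d^{o(1)}$.

There are three contributions.

- We find the optimal spacing for recurring changes. The guarantee extends to jumps that share only a subspace, or are only correlated.
- We give an algorithm whose running time interpolates between the last two rows of the table. Its main step lifts window differences to a tensor power and clips their spectra.
- We match its time exponent with an unconditional bound for statistics of few segments. We also reduce order-three tensor PCA to the change point problem, losing only a constant factor in signal.

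### 1.1 Relation to segmentation and tensor estimation

For covariance changes, Wang et al. (2021) show that a spacing condition linear in $d$ is optimal up to a logarithm. Luo et al. (2026) study changes in general moments. The univariate theory is due to Verzelen et al. (2023). The lower bound linear in $d$ uses a single change and does not restrict what can be shared.

Factor methods estimate a common subspace from the pooled covariance (Barigozzi et al., 2018), and this projection can hide a break (Gurdogan & Menz, 2026). Stationary subspace analysis searches directly for the changing subspace (Blythe et al., 2012). Zhang & Weinberger (2022) estimate a Gaussian mean whose sign follows a hidden Markov chain. To our knowledge, the optimal spacing and its dependence on running time have not been determined for shared quadratic changes.

The closest computational gaps occur in tensor SVD (Zhang & Xia, 2018), low-rank Gaussian mixtures (Lyu & Xia, 2023), and multilayer networks (Lei et al., 2024). Those models supply matrix observations with independent noise entries. Here the entries are dependent, the baseline and segment boundaries are unknown, and the changes may be rare.

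Several tools come from earlier work. The lift is Hastings's (2020) form of the Kikuchi hierarchy (Wein et al., 2019). Spectral clipping follows Minsker (2018). Subset searches give time trade-offs in sparse PCA and sparse tensor PCA (Ding et al., 2024; Choo & d'Orsi, 2021). Our restricted lower bound uses the low-degree method (Kunisky et al., 2019; Kunisky, 2024). The clique reduction uses the Gaussianization of Ma & Wu (2015) and rotations in the manner of Brennan et al. (2018).

## 2 LEARNING A CONTRAST FROM MANY CHANGES

### 2.1 Represent the changes and measure their recurrence

We use the representation of Anonymous (2027). Let $X_1,\dots,X_n\in[-1,1]^d$ be independent, with $d\ge2$, and let $\mu$ be uniform probability measure on the cube. The change points are $0=\eta_0<\dots<\eta_{K+1}=n$. On $(\eta_k,\eta_{k+1}]$ the observations have density $f_k\le L$ relative to $\mu$. Every segment has length at least an integer $\Delta$.

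Put $p=d+1$. The symmetric $p\times p$ feature matrix has entries
$$H_{00}=1,\quad H_{0j}=\sqrt{3/2}\,x_j,\quad H_{jj}=\sqrt5\,(3x_j^2-1)/2,\quad H_{ij}=3x_ix_j/\sqrt2\quad(1\le i<j\le d).$$
The jumps $D_k=\mathbb E_{f_k}H-\mathbb E_{f_{k-1}}H$ have rank at most $r$ and size $\kappa_k=\|D_k\|_{\rm F}\ge\kappa$. A *contrast* is a symmetric matrix of Frobenius norm one. Write $V_k=D_k/\kappa_k$.

The jumps *share a subspace* if their ranges lie in one unknown subspace $\mathcal U$ of dimension at most $r$. The class $\mathcal P(R)$ consists of the models whose jumps are all multiples of one contrast and for which $K=0$ or $K\ge R$. The baseline matrix and the parts of $f_k$ beyond degree two are otherwise unrestricted.

For an integer $1\le R\le N$, the results depend on
$$N=\frac n\Delta,\qquad \mathcal E=\Delta\kappa^2,\qquad m=\frac d{\mathcal E},\qquad \ell_*=\min\Big\{m,\frac{Nm^2}{R^2}\Big\}.\tag{1}$$
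Thus $m$ changes carry total signal $d$. For $0<\delta<1$, put $\Lambda=\log(eN/\delta)$ and $\lambda=\log(ed/\delta)$. Constants $c,C$ depend only on $r$ and $L$ unless stated otherwise.

### 2.2 Estimate directions from all windows

Fix
$$g=\frac1{12r(r+2)},\qquad \gamma=g^{3/2},\qquad Q=\lfloor(1+4/\gamma)^{r^2}\rfloor,\qquad F=3Q+2.$$
Split the observations into $F$ folds by their indices modulo $F$. With $h=\lfloor\Delta/(10F)\rfloor$, cut time into consecutive cells $I_j$ of length $Fh$. In a given fold, window $j$ has statistic
$$A_j=\frac1{\sqrt h}\Big(\sum_{i\in I_{j+1}}H(X_i)-\sum_{i\in I_{j-1}}H(X_i)\Big),\tag{2}$$
where each sum runs over that fold's $h$ observations in the cell.

Two learners act on a set of *active* windows. Both use an integer $\ell$, specified in Appendix B.

**Pooled learner.** Maximize $\langle W,\sum_{j\in J}\epsilon_jA_j\rangle$ over sets $J$ of at most $\ell$ active windows, signs $\epsilon_j$, and contrasts $W$ of rank at most $r$. Return the maximizing $W$. For each signed set, this takes one eigendecomposition.

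**Lifted learner.** Let $A^{(a)}$ act as $A$ on factor $a$ of $(\mathbb R^p)^{\otimes\ell}$, and set $\Gamma(A)=\sum_{a=1}^\ell A^{(a)}$. Let $B_j$ be the statistic (2) from a second fold. Obtain $\widetilde A_j$ and $\widetilde B_j$ by clipping the eigenvalues of $\Gamma(A_j)$ and $\Gamma(B_j)$ to $[-\tau,\tau]$, with $\tau\asymp d/\sqrt{\mathcal E}$. Compute a unit top eigenvector $\psi$ of
$$\sum_{j\text{ active}}Y_j,\qquad Y_j=\tfrac12(\widetilde A_j\widetilde B_j+\widetilde B_j\widetilde A_j).\tag{3}$$
On symmetric matrices, define the symmetric bilinear form
$$\Phi(V,W)=\frac1{\ell(\ell-1)}\sum_{a\ne b}\langle\psi,V^{(a)}W^{(b)}\psi\rangle.\tag{4}$$
Return its orthonormal eigenvectors with eigenvalues at least $g$.

The lift multiplies the signal in (3) by $\ell^2$ and the noise by about $\ell^{3/2}$. Clipping controls the large eigenvalues of individual windows. It causes no bias in windows without a change, because (2) has a symmetric law there.

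### 2.3 Localize with the learned list

A list $\mathcal W$ of contrasts *flags* window $j$ at level $t$ if $|\langle W,A_j\rangle|\ge t\sqrt h\,\kappa$ for some $W\in\mathcal W$.

Start with all windows active and run $Q$ rounds, each on three fresh folds. In a round, add the learners' outputs to $\mathcal W$. On the third fold, flag at level $\gamma/4$ and deactivate all windows within distance two of a flag.

After the last round, flag all windows on another fold at level $\gamma/16$. Group flags lying within distance two of each other. From each group choose a flagged pair $(j,W)$, with the sign of $W$ chosen so that $\langle W,A_j\rangle>0$.

On the final fold, let $\widehat c$ be the average of $\langle W,H(X_i)\rangle$ over $I_{j-2}\cup I_{j+2}$. Report the time minimizing the partial sums of $\langle W,H(X_i)\rangle-\widehat c$ along $I_{j-1}\cup I_j\cup I_{j+1}$.

## 3 FROM RECURRENCE TO SPACING AND RUNNING TIME

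### 3.1 Localization guarantees

Call an output *valid* if its estimates can be matched to distinct changes with
$$|\widehat\eta-\eta_k|\le C\kappa^{-2}\log(eK/\delta).\tag{5}$$
In particular, a valid output is empty when $K=0$. Running times count real arithmetic, with eigendecomposition treated as a polynomial-time operation.

**Theorem 3.1 (Spacing and running time).** *Suppose the jumps share a subspace and*
$$\Delta\kappa^2\ge C\Big(\log\frac{eN}\delta+\frac dR\Big).\tag{6}$$
*With probability at least $1-\delta$, the output is valid and misses fewer than $R$ changes. It includes every change whose jump occurs, up to sign, at least $R$ times. On $\mathcal P(R)$, it includes every change. The running time is $\operatorname{poly}(n,d)\,(Nd)^{C\ell}$, where*
$$\ell\le C\Big(1+\min\Big\{m,\frac{\lambda Nm^2}{R^2}\Big\}\Big).\tag{7}$$

By (7), the time is polynomial if also $\mathcal E\gtrsim d\min\{1,\sqrt{N\lambda}/R\}$. The statistical saving needs neither exact repetition nor a common subspace.

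**Theorem 3.2 (Correlated jumps).** *Fix $0<\rho\le1$, and suppose $\kappa\le\kappa_k\le\kappa/\rho$ for all $k$. Assume (6), with constants now also depending on $\rho$. There is a procedure whose output, with probability at least $1-\delta$, is valid and includes every change $k$ such that*
$$\#\{k':|\langle V_{k'},V_k\rangle|\ge\rho\}\ge R.$$

Appendix A proves the evaluation bounds. Appendix B proves both theorems.

### 3.2 The statistical limit

In the remaining results, $r\ge2$ and $L\ge2$.

**Theorem 3.3 (Optimal spacing).** *Let $\kappa\le1/3$ and $1\le R\le N/8$. There is a universal $c>0$ such that, if*
$$\Delta\kappa^2\le c(\log N+d/R),$$
*every estimator of $K$ is wrong with probability at least $2/5$ on some model in $\mathcal P(R)$.*

### 3.3 Computational limits

Cut the record into consecutive blocks of length $\Delta$, attaching any remainder to the last block. A statistic has *block degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ blocks. These functions are otherwise arbitrary. The class contains all polynomials of degree $D$. The trace of the $q$th power of (3), with all windows active, has block degree at most $2q$.

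**Theorem 3.4 (Statistics of few segments).** *Let $\kappa\le1/3$ and $1\le R\le N/8$. Put $P_0=\mu^{\otimes n}$. There is a mixture $P_1$ of models in $\mathcal P(R)$, each with $2R$ changes, such that every statistic $\Psi$ of block degree $D\le c\ell_*$ satisfies*
$$(\mathbb E_{P_1}\Psi-\mathbb E_{P_0}\Psi)^2\le C\,\frac D{\ell_*}\operatorname{Var}_{P_0}\Psi.$$
*The constants are universal.*

The threshold $\ell_*$ agrees with (7) up to the factor $\lambda$. Appendix C proves Theorems 3.3 and 3.4. The next result concerns arbitrary algorithms.

**Theorem 3.5 (Reduction from tensor PCA).** *Let $T_j=s_juv^\top+G_j$ for $j\le N_0$. Here $u,v\in\mathbb R^a$ are unit vectors, $|s_j|\le B$ with $B\ge1$, and all entries of the $G_j$ are independent standard Gaussians. Let $0<\varepsilon<1$ and $\Delta\ge C\varepsilon^{-2}N_0B^4a^4$.*

*There is a randomized map, independent of $(s,u,v)$ and running in time $\operatorname{poly}(a,N_0,\Delta)$, whose output is within total variation $\varepsilon$ of a model with $d=2a$, $n=(2N_0+1)\Delta$, densities at most $2$, and spacing at least $\Delta$. All its jumps are multiples of one rank-two contrast. Each nonzero $s_j$ produces exactly two changes, both with $\Delta\kappa_k^2=s_j^2/(2\pi)$.*

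Take $N_0=a$ and $s_j=\pm\xi/\sqrt a$, with $\xi^2\ge a$. Then $\ell_*\asymp a^3/\xi^4$, which is the exponent in the known time trade-off for order-three tensor PCA (Wein et al., 2019; Kunisky et al., 2019). A polynomial improvement of (7) in this regime would improve that trade-off.

The *hypergraphic planted clique conjecture* concerns an $o$-uniform hypergraph on $M$ vertices, with each edge present independently with probability $1/2$. The alternative adds a clique on $\lfloor M^{1/2-\epsilon}\rfloor$ random vertices. The conjecture states that, for fixed $o\ge3$ and $\epsilon>0$, the two error probabilities of any polynomial-time test have a sum with limit inferior at least $1/2$ (Zhang & Xia, 2018; Luo & Zhang, 2020).

**Corollary 3.6 (Polynomial-time spacing).** *Assume this conjecture. Fix a rational $\alpha>0$, a number $0<\beta<\alpha$, and*
$$0<\zeta<\min\{1,\ 1+\alpha/2-\beta\}.$$
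*There is a sequence of parameters with $N\asymp d^\alpha$, $R\asymp d^\beta$, $\mathcal E=d^\zeta$, and $n\le\operatorname{poly}(d)$, along which no polynomial-time algorithm returns $K$ with probability at least $9/10$ throughout $\mathcal P(R)$.*

Appendix D proves both statements. By Theorem 3.1, the same problems are statistically solvable whenever $\zeta>1-\beta$.

## 4 CONSEQUENCES FOR DENSE INTERACTION CHANGES

Fix $\kappa$ and $\delta$, and suppose changes in one direction fill the record, so that $R\asymp N$. Take $\Delta=C\log d$. Each segment then contains exponentially fewer observations than coordinates.

A record of length $n\asymp d$ suffices to locate every change. This is the order of sample size needed to detect a single change. Polynomial time suffices at $n\asymp d^2$. For $n=d^{1+t}$ with $0<t<1$, the running time is $\exp\{d^{1-t}\operatorname{polylog}d\}$.

Rare recurrences behave differently. When $R\le\sqrt N$, they still divide the statistical learning cost by $R$. Under the conjecture, they give polynomial-time algorithms no polynomial saving over treating each change separately.

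## 5 DISCUSSION AND CONCLUSION

For recurring changes, dimension constrains the total signal $R\Delta\kappa^2$. An individual segment needs only the univariate signal $\log N$. Finding which segments to combine determines the running time.

The statistical threshold is unconditional. The computational conclusions have narrower scope. Theorem 3.4 covers constant jump sizes but a restricted class of statistics. Corollary 3.6 covers all polynomial-time algorithms but assumes a conjecture and uses polynomially small jumps.

The procedure takes $\Delta,\kappa,R,r,L$ as inputs and assumes independence. We have not optimized its dependence on $r$, and we report no experiments.

## STATEMENT OF AI USE

An AI system produced this manuscript, including its proofs.

## REFERENCES

Anonymous. Learning scalar quadratic contrasts for high-dimensional change point localization. Under review at ICLR, 2027.

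M. Barigozzi, H. Cho, and P. Fryzlewicz. Simultaneous multiple change-point and factor analysis for high-dimensional time series. *Journal of Econometrics*, 2018.

D. Blythe, P. von Bünau, F. Meinecke, and K.-R. Müller. Feature extraction for change-point detection using stationary subspace analysis. *IEEE Transactions on Neural Networks and Learning Systems*, 2012.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

D. Choo and T. d'Orsi. The complexity of sparse tensor PCA. *NeurIPS*, 2021.

Y. Ding, D. Kunisky, A. Wein, and A. Bandeira. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 2024.

H. Gurdogan and G. Menz. A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271, 2026.

M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.

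D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

J. Lei, A. Zhang, and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics*, 2024.

X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang. Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.

Y. Luo and A. Zhang. Open problem: Average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.

Z. Lyu and D. Xia. Optimal estimation and computational limit of low-rank Gaussian mixtures. *Annals of Statistics*, 2023.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

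S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 2018.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. *Annals of Statistics*, 2023.

D. Wang, Y. Yu, and A. Rinaldo. Optimal covariance change point localization in high dimensions. *Bernoulli*, 2021.

A. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 2018.

Y. Zhang and N. Weinberger. Mean estimation in high-dimensional binary Markov Gaussian mixture models. *NeurIPS*, 2022.

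## A WINDOWS AND SCALAR EVALUATION

### A.1 Basic bounds

The first two facts appear in Anonymous (2027), and we recall their proofs. The coordinates of $H$ in the standard orthonormal basis of symmetric matrices are the orthonormal polynomials of degree at most two. Hence, using Bessel's inequality for the second statement,
$$\mathbb E_\mu\langle W,H\rangle^2=\|W\|_{\rm F}^2,\qquad \kappa_k^2\le\int(f_k-f_{k-1})^2d\mu\le2L.\tag{8}$$

For a fixed contrast $W$, the Hoeffding and Hanson–Wright inequalities (Rudelson & Vershynin, 2013) give $\mu\{|\langle W,H\rangle|>x\}\le Ce^{-cx}$. Changing the measure to $f_k$ costs a factor $L$. The centered variables $\xi_i=\langle W,H(X_i)-\mathbb EH(X_i)\rangle$ therefore satisfy $\log\mathbb Ee^{u\xi_i}\le Cu^2$ for $|u|\le c$. Chernoff's bound gives, for fixed weights $w$,
$$\mathbb P\Big\{\Big|\sum_iw_i\xi_i\Big|>C\big(\|w\|_2\sqrt x+\|w\|_\infty x\big)\Big\}\le2e^{-x}.\tag{9}$$

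Conditions (6) and (8) imply $\Delta\ge10F$. Thus $h\asymp\Delta$, and there are at most $20FN$ windows.

Let $I_{j_k}$ contain $\eta_k$. Distinct indices $j_k$ differ by at least ten, and each is at least nine cells from either end. Write $\bar A_j=\mathbb EA_j$. In every fold,
$$\bar A_{j_k}=\sqrt h\,D_k,\qquad \bar A_{j_k\pm1}\in[0,1]\cdot\sqrt h\,D_k.\tag{10}$$
These three windows *belong* to change $k$. Every other window compares two cells of one segment, so $A_j$ and $-A_j$ have the same law.

**Lemma A.1 (Signed sums).** *Fix an integer $s\ge1$, and suppose $z=\Lambda+d/s\le h$. With probability at least $1-\delta/F$,*
$$\Big|\Big\langle W,\sum_{j\in J}\epsilon_j(A_j-\bar A_j)\Big\rangle\Big|\le C_0s\sqrt z$$
*for all sets $|J|\le s$, all signs, and all contrasts $W$ of rank at most $r$.*

*Proof.* A signed sum has at most $2sh$ nonzero observation weights, each of size at most $2/\sqrt h$. There are at most $(CN)^s$ signed sets. Apply (9) with $x=Csz$ to each of them and to each $W=yy^\top$, where $y$ ranges over a $1/4$-net of the unit sphere with at most $9^p$ points.

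A union bound controls all the operator norms by $Cs(\sqrt z+z/\sqrt h)\le2Cs\sqrt z$. Finally, $|\langle W,A\rangle|\le\sqrt r\|A\|_{\rm op}$ for a contrast of rank at most $r$. □

### A.2 Flags and location error

**Lemma A.2 (Evaluation).** *Let $\mathcal W$ be a list independent of the folds used below. Suppose $0<t\le1$ and $\mathcal E\ge Ct^{-2}\log(eN(1+|\mathcal W|)/\delta)$. With probability at least $1-\delta/F$, flagging at level $t$ has two properties.*

1. *If $W$ flags $j$, then $j$ belongs to a change $k$ with $|\langle W,D_k\rangle|\ge t\kappa/2$. The signs of $\langle W,A_j\rangle$ and $\langle W,D_k\rangle$ agree.*
2. *If $\max_W|\langle W,D_k\rangle|\ge2t\kappa$, then $j_k$ is flagged.*

*With further failure probability $\delta/F$, the last step of Section 2.3 gives one estimate for each flagged change, with error at most $C(t\kappa)^{-2}\log(eK/\delta)$.*

*Proof.* By (8), (9), and a union bound, $|\langle W,A_j-\bar A_j\rangle|\le t\sqrt h\kappa/2$ for all pairs $(j,W)$. Both properties follow from (10). Each group of flags then belongs to one change, and distinct groups belong to distinct changes.

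Condition on the selected pairs. For each pair, $\langle W,D_k\rangle\ge t\kappa/2$, and the cells $I_{j-2}$ and $I_{j+2}$ lie in the segments on either side of $\eta_k$. By (9), every $\widehat c$ is within $t\kappa/8$ of the midpoint of its two scalar means, except with probability $\delta/(2F)$.

The partial sums then have drift at most $-t\kappa/8$ before the change and at least $t\kappa/8$ after it. Suppose a minimizer lies $i\ge x$ fold observations from the true split. Then the centered sum over those $i$ observations, with the appropriate sign, is at least $it\kappa/8$.

Take $u=c't\kappa$ with $c'$ small. Reading outward from the change on either side, $\exp(\pm u\sum_{l\le i}\xi_l-Cu^2i)$ is a supermartingale. Its maximal inequality bounds the probability of such an excursion by $2e^{-ct^2\kappa^2x}$. Choose $x=C(t\kappa)^{-2}\log(eK/\delta)$ and sum over the changes. The error in original time is at most $F(x+1)$. □

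## B DIRECTION LEARNING

A change is *marked* once one of its windows has been flagged in a round. On the event of Lemma A.2, all three windows of each marked change are inactive, and all three windows of each unmarked change are active. In analyzing a round, we condition on earlier folds and assume this property.

Call change $k$ *heavy* if $h\kappa_k^2\ge C_1(\Lambda+d/\ell)$, where $C_1=\max\{2L,64C_0^2r^4\}$. Otherwise call it *light*. With $C_2$ sufficiently large, set
$$\ell_1=\Big\lceil\frac{2C_1d}{h\kappa^2}\Big\rceil,\qquad \ell_2=\Big\lceil C_2\Big(1+\frac{\lambda Nd^2}{R^2h^2\kappa^4}\Big)\Big\rceil,\qquad \ell=\min\{\ell_1,\ell_2\}.$$
The lifted learner is run only when $\ell_2<\ell_1$, with
$$\sigma^2=(4L+2C_1)\ell d,\qquad \tau=\frac{3\sigma^2}{g\ell\sqrt h\,\kappa}.$$
A learner *succeeds* if it returns a contrast $W$ with $|\langle W,V_k\rangle|\ge\gamma$ for some unmarked $k$.

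### B.1 The pooled learner

**Lemma B.1.** *If at least $\ell$ unmarked changes are heavy, the pooled learner succeeds with probability at least $1-\delta/F$.*

*Proof.* Put $z=\Lambda+d/\ell$. Heaviness and (8) give $z\le h$. Let $U$ be the sum of the $\ell$ largest values of $\|\bar A_j\|_{\rm F}$ over active windows. Then $U\ge\ell\sqrt{C_1z}$, so the error in Lemma A.1 is at most $U/(4r^2)$.

The symmetric matrices with range in $\mathcal U$ form a space of dimension at most $r^2$, and all have rank at most $r$. Some element $W_0$ of an orthonormal basis of this space satisfies $\sum_j|\langle W_0,\bar A_j\rangle|\ge U/r^2$ over those $\ell$ windows. Comparing the empirical maximizer $(J,\epsilon,W)$ with this choice gives
$$\sum_{j\in J}|\langle W,\bar A_j\rangle|\ge\frac U{2r^2}\ge\frac1{2r^2}\sum_{j\in J}\|\bar A_j\|_{\rm F}.$$
The left side is positive. Hence some nonzero $\bar A_j$ has absolute correlation at least $1/(2r^2)\ge\gamma$ with $W$. Its window belongs to an unmarked change. □

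### B.2 The lifted learner

**Lemma B.2 (Lifted second moment).** *For $f\le L$,*
$$\mathbb E_f\Gamma(H(X))^2\preceq L\ell(d+\ell)I.$$

*Proof.* The integrand is positive semidefinite, so it suffices to treat $f=1$ and multiply by $L$. By (8), the expectation equals $\sum_e\Gamma(E_e)^\top\Gamma(E_e)$ over an orthonormal basis of symmetric matrices.

Completing this to an orthonormal basis of all matrices adds positive semidefinite terms. The completed sum does not depend on the basis. In the basis $e_ie_j^\top$, it equals
$$\ell pI+\sum_{a\ne b}\mathrm{Swap}_{ab},$$
where $\mathrm{Swap}_{ab}$ exchanges two tensor factors. Its norm is at most $\ell p+\ell(\ell-1)=\ell(d+\ell)$. □

We use matrix Bernstein in the following form (Tropp, 2012). If independent symmetric matrices $Y_j$ of order $q$ satisfy $\|Y_j\|_{\rm op}\le b$ and $\sum_j\mathbb EY_j^2\preceq vI$, then
$$\mathbb P\Big\{\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|_{\rm op}>C(\sqrt{vx}+bx)\Big\}\le2qe^{-x}.\tag{11}$$

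**Lemma B.3.** *Suppose $\ell=\ell_2\le\min\{R/2,d/\Lambda\}$. If at least $R$ changes are unmarked and fewer than $\ell$ of them are heavy, the lifted learner succeeds with probability at least $1-\delta/F$.*

*Proof.* Let $\mathcal K$ be the set of light unmarked changes, and put
$$S=\sum_{k\in\mathcal K}h\kappa_k^2\ge Rh\kappa^2/2.$$
The windows of heavy changes contribute at most $3\ell\tau^2$ to the norm of (3). Until the last step, we consider only the other active windows.

*Second moments.* Since $\ell\Lambda\le d$, a light change has $h\kappa_k^2\le2C_1d/\ell$. Therefore $\|\Gamma(\bar A_j)\|_{\rm op}^2\le2C_1\ell d$. Independence, Lemma B.2, and $\ell\le d$ bound the centered second moment of $\Gamma(A_j)$ by $4L\ell d\,I$. Thus
$$\mathbb E\widetilde A_j^2\preceq\mathbb E\Gamma(A_j)^2\preceq\sigma^2I,\tag{12}$$
and the same holds for $B_j$.

*Bias.* If $j$ belongs to no change, then $\mathbb E\widetilde A_j=0$, because clipping is odd and $A_j$ has a symmetric law. Independence of the folds gives $\mathbb EY_j=0$.

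For the remaining windows, use $|x-\operatorname{clip}(x)|\le x^2/\tau$. It places $\Gamma(A_j)-\widetilde A_j$ between $\pm\Gamma(A_j)^2/\tau$ in the semidefinite order. By (12),
$$\|\mathbb E\widetilde A_j-\Gamma(\bar A_j)\|_{\rm op}\le\sigma^2/\tau=\tfrac g3\,\ell\sqrt h\,\kappa.$$
If $j$ belongs to $k$, both lifted means are nonnegative multiples of $\Gamma(D_k)$ with norm at most $\ell\sqrt h\kappa_k$. Hence $\mathbb EY_j$ is within $g\ell^2h\kappa_k^2$ of $\Gamma(\bar A_j)\Gamma(\bar B_j)$. Summing and using (10) gives
$$\Big\|\sum_j\mathbb EY_j-\mathcal M\Big\|_{\rm op}\le3g\ell^2S,\qquad \mathcal M=\sum_{k\in\mathcal K}c_kh\,\Gamma(D_k)^2,\quad 1\le c_k\le3.\tag{13}$$

*Fluctuations.* We have $\|Y_j\|_{\rm op}\le\tau^2$ and
$$Y_j^2\preceq\tfrac12(\widetilde A_j\widetilde B_j^2\widetilde A_j+\widetilde B_j\widetilde A_j^2\widetilde B_j).$$
Independence and (12) give $\mathbb EY_j^2\preceq\sigma^4I$. Windows in one residue class modulo three use disjoint cells. Apply (11) to each class, with $q=p^\ell$ and $x=C\ell\lambda$.

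With probability at least $1-\delta/F$, the fluctuation and the heavy windows together contribute at most
$$C\big(\sigma^2\sqrt{N\ell\lambda}+\tau^2\ell\lambda\big)\le C'\Big(\sqrt\omega+\frac RN\,\omega\Big)\ell^2S,\qquad \omega=\frac{\lambda Nd^2}{\ell R^2h^2\kappa^4}\le\frac1{C_2}.$$
For large $C_2$, this is at most $3g\ell^2S$. By (13), the full matrix (3) is then within $6g\ell^2S$ of $\mathcal M$.

*Rounding.* For $y$ uniform on the unit sphere of $\mathcal U$, the fourth-moment formula gives
$$\mathbb E(y^\top D_ky)^2\ge\frac{2\kappa_k^2}{r(r+2)}=24g\kappa_k^2.$$
Also, $\|\Gamma(D_k)y^{\otimes\ell}\|\ge\ell|y^\top D_ky|$. The top eigenvalue of $\mathcal M$ is therefore at least $24g\ell^2S$, and so $\langle\psi,\mathcal M\psi\rangle\ge12g\ell^2S$. Since $c_k\le3$, some $k\in\mathcal K$ satisfies
$$\|\Gamma(V_k)\psi\|^2\ge4g\ell^2.$$
In the expansion of this square, the terms with $a=b$ total at most $\ell$. Taking $C_2\ge1/(2g)$ makes $\ell\le2g\ell^2$. Thus $\Phi(V_k,V_k)\ge2g$.

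We can write $\Phi(V,W)=\operatorname{tr}(\varrho\,(V\otimes W))$, where $\varrho$ averages the partial traces of $\psi\psi^\top$ onto ordered pairs of factors. This matrix is positive semidefinite with trace one, so $\|\varrho\|_{\rm F}\le1$. By Bessel's inequality, the squared eigenvalues of $\Phi$ sum to at most one.

The learner consequently returns at most $g^{-2}$ contrasts $W_i$, and
$$2g\le\Phi(V_k,V_k)\le g+\sum_i\langle W_i,V_k\rangle^2.$$
One of them has $\langle W_i,V_k\rangle^2\ge g^3=\gamma^2$. □

### B.3 Proof of Theorem 3.1

Take the constant in (6) large enough that
$$h\kappa^2\ge2C_1\Lambda,\qquad \frac{2C_1d}{h\kappa^2}\le\frac R2.$$
Consider a round that begins with at least $R$ unmarked changes. If $\ell=\ell_1$, then $\ell\le R$ and every change is heavy, so Lemma B.1 applies. Otherwise,
$$\ell=\ell_2<\frac{2C_1d}{h\kappa^2}\le\min\{R/2,\ d/\Lambda\},$$
and either Lemma B.1 or Lemma B.3 applies.

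The list has size at most $Q(1+g^{-2})$, so Lemma A.2 applies throughout. The total failure probability is at most $(2Q+2)\delta/F\le\delta$. Work on the complementary event.

Each such round gives an unmarked $k$ and a contrast $W$ with $|\langle W,V_k\rangle|\ge\gamma$. Every $k'$ with $\|V_{k'}-V_k\|_{\rm F}\le\gamma/2$ has $|\langle W,D_{k'}\rangle|\ge\gamma\kappa/2$ and is marked in that round.

Suppose $R$ changes remained unmarked after $Q$ rounds. The $Q$ selected directions and one remaining direction would be pairwise more than $\gamma/2$ apart. They lie on a unit sphere in dimension at most $r^2$, where a volume comparison allows at most $Q$ such points. Hence fewer than $R$ changes remain unmarked.

Every marked change has $\max_W|\langle W,D_k\rangle|\ge\gamma\kappa/8$. The same holds for every jump equal, up to sign, to a marked jump. Lemma A.2 at level $\gamma/16$ reports all these changes and proves validity. A jump occurring $R$ times has a marked copy, so all its copies are reported. On $\mathcal P(R)$, all $V_k$ agree up to sign, and the first round marks every change.

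The pooled learner examines at most $(CN)^\ell$ signed sets. The lifted learner handles at most $CN$ matrices of order $p^\ell$. Since $h\asymp\Delta$, this proves the time bound and (7). □

### B.4 Proof of Theorem 3.2

Put $b=\rho^2/4$, and take a finite $(b^2/4)$-net of the contrasts of rank at most $r$. On one fold, accept a net point $W$ if the $R$ largest values of $|\langle W,A_j\rangle|$ sum to at least $\rho R\sqrt h\kappa/2$. By Lemma A.1 and (6), each such sum is within $\rho R\sqrt h\kappa/8$ of its population version.

Let $k$ satisfy the condition of the theorem. A net point nearest $V_k$ has absolute inner product at least $3\rho\kappa/4$ with $R$ jumps, so it is accepted. Conversely, every accepted point has absolute inner product at least $3\rho\kappa/8$ with some jump. Its absolute correlation with that jump is at least $b$.

Let $\mathcal W$ be a maximal set of accepted points whose pairwise absolute correlations are at most $b^2/2$. We bound its size as in the Johnson bound for list decoding. If $s$ members have absolute correlation at least $b$ with one jump, then suitable signs give
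$$s^2b^2\le\Big\|\sum_{i=1}^s\pm W_i\Big\|_{\rm F}^2\le s+s^2b^2/2.$$
Thus $s\le2/b^2$, and $|\mathcal W|\le2K/b^2\le2N/b^2$.

By maximality, each accepted point has absolute correlation at least $b^2/2$ with a member of $\mathcal W$. Each required $V_k$ therefore has absolute correlation at least $b^2/4$ with a member. Apply Lemma A.2 on two further folds with $t=b^2/8$. □

## C STATISTICAL AND BLOCK-DEGREE LOWER BOUNDS

### C.1 A dense rank-two family

We add unknown coordinate signs to the example of Anonymous (2027). Take disjoint coordinate groups $A,B$ of size $a=\lfloor d/2\rfloor$. For $w=(u,v)\in\{\pm1\}^{2a}$, put
$$\phi_w(x)=\operatorname{sgn}\langle u,x_A\rangle\operatorname{sgn}\langle v,x_B\rangle.$$
For $|\theta|\le1$, the function $1+\theta\phi_w$ is a density bounded by two. Since $\phi_w$ is odd in each group, only the cross-group entries of $\mathbb EH$ depend on $\theta$.

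Let $S_a$ be a sum of $a$ independent uniform variables on $[-1,1]$. Exchangeability gives $\mathbb E_\mu[x_i\operatorname{sgn}\langle u,x_A\rangle]=u_i\mathbb E|S_a|/a$. The jump from $\mu$ therefore has rank two and norm $|\theta|c_a$, where $c_a=3(\mathbb E|S_a|)^2/a$.

Because $\mathbb ES_a^2=a/3$ and $\mathbb ES_a^4\le3(\mathbb ES_a^2)^2$, Hölder's inequality gives $1/3\le c_a\le1$. Set $\theta=\kappa/c_a$. Then $\theta\le1$ and $b:=\Delta\theta^2\le9\mathcal E$.

**Lemma C.1.** *For independent uniform $w,w'$, the overlap $Z=\mathbb E_\mu\phi_w\phi_{w'}$ satisfies $\mathbb Ee^{c_0d|Z|}\le2$ for a universal $c_0>0$.*

*Proof.* Write $Z=k(u,u')k(v,v')$, where $k(u,u')=\mathbb E_\mu[\operatorname{sgn}\langle u,x_A\rangle\operatorname{sgn}\langle u',x_A\rangle]$. Put $q=\langle u,u'\rangle/a$.

Let $S_+$ and $S_-$ sum $u_ix_i$ over the coordinates where $u$ and $u'$ agree and disagree, respectively. They are independent, and $k=2\mathbb P(|S_+|>|S_-|)-1$.

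If $|q|\le1/2$, each sum has at least $a/4$ terms. By the Berry–Esseen theorem, replacing them with Gaussians of the same variances changes $k$ by at most $C/\sqrt a$. The Gaussian value is $(2/\pi)\arcsin q$. If $|q|>1/2$, use $|k|\le1$. In both cases, $|k|\le2|q|+C/\sqrt a$.

Hoeffding's inequality now shows that $\sqrt a\,k$ is sub-Gaussian with a universal constant. Use $2|Z|\le k(u,u')^2+k(v,v')^2$ to conclude. □

### C.2 Proof of Theorem 3.4

Call the even-numbered blocks, other than the last block, *slots*. Since $N\ge8$, there are at least $(N-3)/2\ge5N/16$ slots. Form $R$ disjoint groups of $G$ slots, with $G\ge N/(8R)$.

Draw $w$ uniformly. Independently in each group, choose one slot uniformly and give it a uniform sign $s_j=\pm1$. Set $s_j=0$ in every other block. Observations in block $j$ have density $1+s_j\theta\phi_w$. Every resulting model lies in $\mathcal P(R)$ and has $2R$ changes. Let $P_1$ be their mixture.

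The likelihood ratio is $\mathcal L=\mathbb E_{w,s}\prod_j(1+\chi_j)$, where $\chi_j$ depends only on block $j$ and has mean zero under $P_0$. Its orthogonal component on a set $J$ of blocks is $\mathbb E_{w,s}\prod_{j\in J}\chi_j$. The squared norm of this component is
$$\mathbb E_{w,s,w',s'}\prod_{j\in J}\big[(1+\theta^2s_js_j'Z)^\Delta-1\big].$$

This vanishes unless $J$ consists of slots from distinct groups. There are $\binom RtG^t$ such sets of size $t$, and both draws select all their slots with probability $G^{-2t}$. Averaging over the signs gives the squared norm of the projection onto block degree $D$:
$$\|\mathcal L^{\le D}-1\|_2^2=\sum_{t=1}^{\min\{D,R\}}\binom RtG^{-t}\,\mathbb E\,\varphi(Z)^t,\tag{14}$$
where $\varphi(z)=\frac12[(1+\theta^2z)^\Delta+(1-\theta^2z)^\Delta]-1$.

The binomial expansion gives $0\le\varphi(z)\le\cosh(bz)-1\le(bz)^2e^{b|z|}$. Also,
$$|z|^{2t}\le(2t)!\Big(\frac2{c_0d}\Big)^{2t}e^{c_0d|z|/2}.$$
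For $t\le cm$, we have $tb\le c_0d/2$, so Lemma C.1 gives $\mathbb E\varphi(Z)^t\le(Ct/m)^{2t}$. Using $\binom Rt\le(eR/t)^t$ in (14), we obtain
$$\|\mathcal L^{\le D}-1\|_2^2\le\sum_{t=1}^D\Big(\frac{CRt}{Gm^2}\Big)^t\qquad(D\le cm).\tag{15}$$

Since $R/G\le8R^2/N$, the sum is at most $CD/\ell_*$ when $D\le c\ell_*$. Finally,
$$\mathbb E_{P_1}\Psi-\mathbb E_{P_0}\Psi=\big\langle\mathcal L^{\le D}-1,\ \Psi-\mathbb E_{P_0}\Psi\big\rangle_{L^2(P_0)},$$
and Cauchy–Schwarz completes the proof. □

### C.3 Proof of Theorem 3.3

The hypothesis implies $\mathcal E\le2cd/R$ or $\mathcal E\le2c\log N$.

In the first case, $R\le2cm$. The likelihood ratio above has block degree at most $R$. Taking $D=R$ in (15) and using $G\ge1$ gives $\chi^2(P_1\|P_0)\le Cc^2$. The two change counts are $2R$ and zero.

In the second case, fix $w$ and use density $1+\theta\phi_w$ in the first $R$ slots. Compare this model with the mixture that also uses this density in one uniformly chosen remaining slot. At least $N/8$ slots remain, so the chi-square divergence is at most
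$$\frac{8\{(1+\theta^2)^\Delta-1\}}N\le\frac{8(N^{18c}-1)}N\le144c.$$
The two change counts are $2R$ and $2R+2$.

For small $c$, the total variation is at most $1/5$ in either case. Any estimator of $K$ therefore has average error probability at least $2/5$. □

## D REDUCTIONS

### D.1 Proof of Theorem 3.5

For each slice $T_j$, draw $\mathbf X\in[-1,1]^{\Delta\times a}$ with independent uniform entries. Chebyshev's inequality for $\|\mathbf X^\top\mathbf X/\Delta-I/3\|_{\rm F}$ shows that $\|\mathbf X\|_{\rm op}^2\le\Delta$ for all slices, except with probability $CN_0a^2/\Delta$. On failure, output an arbitrary sequence.

Otherwise, draw an independent standard Gaussian $\Delta\times a$ matrix $\mathbf Z$ and set
$$\mathbf Y=\Delta^{-1/2}\mathbf XT_j+(I-\mathbf X\mathbf X^\top/\Delta)^{1/2}\mathbf Z.$$
Given $\mathbf X$, the columns of $\mathbf Y$ are independent Gaussians with identity covariance. Up to the failure probability, the row pairs are therefore independent, with $x$ uniform and
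$$y\mid x\sim N(\vartheta\langle u,x\rangle v,\ I),\qquad \vartheta=s_j/\sqrt\Delta.$$

Replace each $y_l$ by its sign times an independent uniform variable on $[0,1]$. Put $z_l=\vartheta\langle u,x\rangle v_l$. Relative to $\mu$, the resulting pair has density
$$\prod_{l=1}^a\big[1+\operatorname{sgn}(y_l)\operatorname{erf}(z_l/\sqrt2)\big].$$
We have $\sum_l|z_l|\le\omega:=Ba/\sqrt\Delta\le1/2$. The density is thus uniformly within $C\omega^2$ of
$$f_j^*(x,y)=1+\sqrt{2/\pi}\,\vartheta\,\langle u,x\rangle\sum_lv_l\operatorname{sgn}(y_l),$$
which is a density with values in $[1/2,3/2]$.

The relative entropy per observation is at most $C\omega^4$. Over all slices, it is at most $CN_0B^4a^4/\Delta$. Pinsker's inequality and the assumed size of $\Delta$ make the total error at most $\varepsilon$.

Place the $N_0$ simulated blocks between $N_0+1$ blocks drawn from $\mu$. Under $f_j^*$, the only moments of degree at most two that differ from those of $\mu$ are
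$$\mathbb Ex_iy_l=\sqrt{2/\pi}\,\vartheta u_iv_l/6.$$
All jumps are therefore multiples of one rank-two matrix. Those adjoining block $j$ have squared norm $\vartheta^2/(2\pi)$. □

### D.2 Proof of Corollary 3.6

Write $\alpha=q_2/q_1$ with positive integers $q_1,q_2$. Use hypergraphs of order $o=2q_1+q_2$ on $M=oM_0$ vertices, where $M_0$ is a power of two. Split the vertices into $o$ equal parts and keep the edges having one vertex in each part.

Grouping the parts gives a binary array of size $a\times a\times N_0$, with $a=M_0^{q_1}$ and $N_0=a^\alpha$. Under the null, its entries are independent fair bits. Under the alternative, the entries on a product set $U\times V\times J$ are replaced by ones. With probability $1-o(1)$,
$$|U|\asymp|V|\asymp a^{1/2-\epsilon},\qquad |J|\asymp N_0^{1/2-\epsilon}.$$

Put $\nu=1/\log M$, and let $g_0$ be the standard Gaussian density. Let $g_1$ be the $N(\nu,1)$ density conditioned on $|x|\le1/(2\nu)$. For large $M$, we have $g_1\le2g_0$. Replace each one by a draw from $g_1$ and each zero by a draw from $2g_0-g_1$.

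A fair bit becomes exactly standard Gaussian. A planted entry becomes $N(\nu,1)$ up to total variation $e^{-c\log^2M}$, and these errors sum to $o(1)$.

Set $d=2a$ and $R=\lceil d^\beta\rceil$. Let $t\ge1$ be the smallest power of two that is at least $R(\log d)/N_0^{1/2-\epsilon}$. Since $\beta<\alpha$, we have $t|J|/N_0\to0$. Permute the slices randomly and divide them into groups of size $t$. By Markov's inequality, at least half of the planted slices are the only planted slice in their group, with probability $1-o(1)$.

Apply a normalized Hadamard matrix within each group. This preserves the independent Gaussian noise. The slices now have the form in Theorem 3.5, where $u$ and $v$ are the normalized indicators of $U$ and $V$. Each $s_j$ is an integer multiple of $\nu\sqrt{|U||V|/t}$ and has size at most $B=a\sqrt{N_0}$. At least $t|J|/2\ge R$ of them are nonzero.

For sufficiently small fixed $\epsilon$ and large $d$, every nonzero amplitude satisfies
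$$s_j^2\ge d^{\min\{1,\,1+\alpha/2-\beta\}-(2+\alpha)\epsilon-o(1)}\ge2\pi d^\zeta.$$
Apply Theorem 3.5 with $\varepsilon=1/d$ and polynomially large $\Delta$, and set $\kappa^2=d^\zeta/\Delta$.

Up to total variation $o(1)$, the null hypergraph produces a model without changes. The planted hypergraph produces a mixture of models in $\mathcal P(R)$ with $K\ge R$. An algorithm returning $K$ with probability $9/10$ would distinguish the hypergraphs with total error at most $1/5+o(1)$, contradicting the conjecture. □
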